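# Global Newton methods with few Jacobians

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We count the function values a deterministic algorithm needs to reach an approximate root when it may evaluate only $m$ Jacobians. The maps have a uniformly invertible Lipschitz Jacobian, condition number $Q$ and smoothness $S$. 1) There are absolute constants $Q_1$ and $C$ such that, for $Q\ge Q_1$, $S\ge Cm^3$ and sufficiently large dimension, more than $m2^{S/(Cm^3)}$ values are needed. 2) In every dimension $m2^{\lceil 16S/m\rceil}$ values suffice. If $Q\le 1.004$, one Jacobian and $O(S^{900(Q-1)}\log S)$ values suffice. Thus for fixed $m\ge1$ the dimension-free cost is polynomial in $S$ for $Q$ near 1, and is $2^{\Theta(S)}$ for every $Q\ge Q_1$.

**KEYWORDS:** Global Newton methods, Jacobian-free methods, bi-Lipschitz maps, computational complexity

Goldstein (1989), building on Kung (1976) and Smale (1986), compared three ways of reaching a point from which Newton's method converges. The global Newton method SGN inverts a new Jacobian at every step, and its step count hardly depends on the condition number. GRAD2 inverts nothing, but multiplies by a transposed Jacobian. GRAD1 uses values of the map only, but needs a symmetric positive definite Jacobian. This comparison suggests a question. In the non-symmetric case, can all but a few Newton steps be replaced by steps that use values only? If so, does the insensitivity to the condition number survive?

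The question covers the chord method, Broyden's method, and Jacobian-free Newton–Krylov methods whose preconditioner is rarely renewed. We show that one Jacobian is always enough, but that the insensitivity is lost. Changing the condition number from one constant to another changes the cost from polynomial to exponential.

The closest earlier lower bounds concern two other situations. With no Jacobian at all, even an orthogonal linear system needs a number of values proportional to the dimension. See Nachtigal, Reddy and Trefethen (1992) for GMRES, and Dereziński, Epperly and Meyer (2026) for general randomized algorithms. A single Jacobian solves these linear examples. With a Jacobian at every step, $O(S)$ steps suffice (Nesterov 2007), where $S$ is defined below. Yudin and Gasnikov (2026) prove a matching bound for one equation in many unknowns and methods confined to the span of the Jacobian rows. Our bound is for square systems and has no span restriction. We use the resisting oracle of Nemirovsky and Yudin (1983) with a chain of hidden directions, as do Carmon et al. (2020) and Jang and Ryu (2026). The main work is to build an exponentially long chain with a bounded condition number.

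Let $H$ be a separable real Hilbert space with inner product $[\,,\,]$. A map $F:H\to H$ belongs to $C^1(\mu,\lambda,L)$ if its derivative $D(x)$ is everywhere invertible and

$$\mu\|d\|\le\|D(x)d\|\le\lambda\|d\|,\qquad \|D(x)-D(y)\|\le L\|x-y\|.$$

The condition number is $Q=\lambda/\mu$. The smoothness at the starting point $x_0$ is $L\|F(x_0)\|/\mu^2$. We adopt Goldstein's test and call $x$ an *approximate root* if $\|F(x)\|\le\mu^2/4L$.

**REMARK 1.** We use Hadamard's theorem (see Plastock 1974): a $C^1$ map of $H$ into itself with $\|D(x)^{-1}\|\le1/\mu$ everywhere is a diffeomorphism with a $1/\mu$-Lipschitz inverse. Rescaling $x$ and $F$ changes neither $Q$, the smoothness, nor the test for an approximate root. We may therefore normalize $\mu$ and $L$ as convenient.

**ALGORITHMS.** An algorithm is a deterministic rule that knows $x_0$ and the constants of the class. It may request values $F(x)$ and whole Jacobians $D(x)$ at any points, and it finally outputs a point. All other computation is free. For $m\ge1$ and $S\ge1$, let $N_m(S,Q)$ be the least number of values with which an algorithm using at most $m$ Jacobians finds an approximate root of every map in the class with smoothness at most $S$.

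We begin with the lower bound. We shall build a map that is the identity near the origin and that, within distance $O(J)$, comes to behave like a shift of length $2^J$. It is obtained from $J$ deformations, each doubling the length of the chain. Each deformation moves points only a bounded distance and erases its predecessor, which keeps $Q$ bounded.

**SITES AND BLOCKS.** Fix a power of two $J$, put $n=2^J$, and let $\nu\ge32$ be an even integer. Let $X=X_1\oplus\dots\oplus X_n$ be an orthogonal sum of Euclidean spaces, called *sites*. Put $V_k=X_1\oplus\dots\oplus X_k$ and $V_0=0$. Each $X_{k+1}$ is the orthogonal sum of four subspaces, with *colors* $0,1,2,3$, each of dimension $2(\nu+1)^{\dim V_k}+\dim V_k$. The projection onto color $a$ is $\Pi_a$.

A map is *slow* if it fixes 0 and, for each $k<n$, sends the points of $V_k$ in its domain into $V_{k+1}$.

The *blocks of level $j$* are the consecutive intervals of length $2^j$ that partition $\{1,\dots,n\}$. For a block $I$, let $X_I$ be the sum of its sites, $P_I$ the projection onto $X_I$, and $K_I$ the sum of all its sites but the last.

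**TAME MAPS.** Below, $c$ and $C$ denote positive constants independent of $J$, the block and $\nu$. A smooth map, possibly with real parameters, is *tame* if it and each of its derivatives, including those in the parameters, are bounded by such a constant. The constant may depend on the order of the derivative.

The *flow* of a vector field $Y_\tau$, $0\le\tau\le1$, means its time-one map $\Psi$. If $Y$ is tame, Gronwall's inequality shows that $\Psi-\mathrm{id}$ and $\Psi^{-1}-\mathrm{id}$ are tame.

For two points $x,x'$ write $\Delta f=f(x)-f(x')$, and put $\langle d\rangle=\min(\|d\|,1)$. A map $E:K_I\to X_I$ is a *tame embedding* if $E(0)=0$, $E-\mathrm{id}$ is tame, and $\|\Delta E\|\ge c\|\Delta x\|$. Suppose $\|E-\mathrm{id}\|\le C_0$ and $\sqrt\nu\ge4C_0$. Then $\|\Delta E\|\ge\|\Delta x\|/2$ whenever $\|\Delta x\|\ge4C_0$. So the last requirement follows, with a constant independent of $\nu$, from

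$$\|\Delta E\|\ge c\langle\Delta x\rangle\quad\text{for }\|\Delta x\|\le\sqrt\nu. \tag{1}$$

The construction is not recursive in the level. Only finitely many bounds $C_0$ will occur, none depending on $\nu$. We take $\nu$ to be an absolute constant large enough for all of them. We also fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/2,\infty)$.

The first lemma uses a finite-dimensional version of Schoenberg's (1938) Gaussian embedding.

**LEMMA 1.** a) On any Euclidean space $K$ there is a tame map $\gamma$, with values in a space of dimension $2(\nu+1)^{\dim K}$, such that $\gamma(0)=0$ and $\|\Delta\gamma\|\ge2\langle\Delta x\rangle$ for $\|\Delta x\|\le\sqrt\nu$.

b) For each block $I$ and $a\in\{0,1\}$ there is a slow tame map $\Gamma_I^a:K_I\to X_I$, with values of color $a$, such that

$$\|\Pi_a(\Delta x+\Delta\Gamma_I^a)\|\ge\langle\Delta x\rangle\quad\text{for }\|\Delta x\|\le\sqrt\nu. \tag{2}$$

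**PROOF.** Let $\omega\in K$ have independent coordinates, each $\nu^{-1/2}$ times a sum of $\nu$ independent random signs. Put

$$\phi(x)=\mathbb E\,e^{i[x,\omega]}=\prod_l\cos^\nu(x_l/\sqrt\nu)\in[0,1],\qquad \gamma(x)=5\big(e^{i[x,\omega]}-\phi(x)\big).$$

We regard $\gamma(x)$ as an element of complex $L^2$, viewed as a real space. The inequalities of Hölder and Khintchine show that $\gamma$ is tame.

With $\sigma=\sum_l\sin^2(x_l/\sqrt\nu)$ we have $\|\nabla\phi\|^2\le\nu\sigma e^{-(\nu-1)\sigma}\le0.38$. If $t=\|\Delta x\|^2\le\nu$, then $\phi(\Delta x)\le e^{-t/2}$. Hence

$$\tfrac1{25}\|\Delta\gamma\|^2=2-2\phi(\Delta x)-(\Delta\phi)^2\ge2-2e^{-t/2}-\min(0.38t,1)\ge0.4\min(t,1).$$

By concavity and monotonicity, the last inequality need only be checked at $t=0$, $1$ and $1/0.38$. Thus $\|\Delta\gamma\|^2\ge10\langle\Delta x\rangle^2$, which proves a).

For b) take $K=K_I$, with coordinates adapted to the sites. Reveal $\omega$ one site at a time and split $\gamma(x)$ into its martingale differences. Place the difference belonging to site $k$ isometrically in color $a$ of site $k+1$. This defines a slow tame map $\Gamma=\Gamma_I^a$.

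Write $x=(u,q)$ with $u=x_{<k}$ and $q=x_{\ge k}$. The part of $\Gamma(x)$ beyond site $k$ is an isometric copy of $e^{i[u,\omega]}\gamma(q)$. With $\kappa=\phi(\Delta u)\in[0,1]$, independence gives

$$\|(\Delta\Gamma)_{>k}\|^2=\kappa\|\gamma(q)-\gamma(q')\|^2+(1-\kappa)\big(\|\gamma(q)\|^2+\|\gamma(q')\|^2\big)\ge\tfrac12\|\gamma(q)-\gamma(q')\|^2\ge4\langle\Delta q\rangle^2 .$$

For $\Delta x\ne0$ choose the largest $k$ with $\|(\Delta x)_{\ge k}\|\ge\langle\Delta x\rangle$. Beyond site $k$, the norm of $\Delta\Gamma$ is at least $2\langle\Delta x\rangle$ and the norm of $\Delta x$ is less than $\langle\Delta x\rangle$. This proves (2). ∎

Next we realize changes of embedding by diffeomorphisms. We combine Klee's (1955) device of passing through a graph with the usual proof of isotopy extension (Hirsch 1976), keeping track of the constants.

**LEMMA 2.** Let $W$ be one color of the last site of $I$. Let $E,\bar E:K_I\to X_I$ be tame embeddings with values orthogonal to $W$, possibly depending on a parameter $s$. There is a field $Y_\tau$ on $X_I$, tame in all variables, such that:

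- $Y_\tau(0)=0$, and $Y$ takes values in the span of $W$ and the values of $\bar E-E$;
- its flow $\Theta$ satisfies $\Theta\circ E=\bar E$;
- $Y_{1-\tau}=-Y_\tau$ for every $s$ at which $E=\bar E$.

**PROOF.** Place the map $\gamma$ of Lemma 1 in $W$. Choose a smooth $\alpha$ with $\alpha=0$ on $[0,1/3]$ and $\alpha=1$ on $[2/3,1]$. Choose a smooth $\zeta$ with $\zeta(0)=0$, $\zeta(1-\tau)=\zeta(\tau)$, and $\zeta=1$ on $[1/3,2/3]$. Put

$$E_\tau=(1-\alpha(\tau))E+\alpha(\tau)\bar E+\zeta(\tau)\gamma .$$

These are tame embeddings. On the outer thirds of $[0,1]$ this follows by projecting onto $W^\perp$. On the middle third it follows by projecting onto $W$ and using (1).

Let $\|\Delta E_\tau\|\ge c\|\Delta x\|$ and $\|E_\tau'\|,\|E_\tau''\|\le C$. Fix $\eta>0$ with $C\eta(1+2C/c)\le c^2/2$. Suppose $\|E_\tau(x_1)-y\|<\eta$. Where $\|x-x_1\|\ge2\eta/c$ we have $\|E_\tau(x)-y\|>\eta$. Where $\|x-x_1\|\le2\eta/c$, the Hessian of $\frac12\|E_\tau(x)-y\|^2$ is at least $c^2/2$. So this function has a unique minimizer $\pi_\tau(y)$, which is continuous in $(s,\tau,y)$ by compactness.

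Apply the implicit function theorem to $E_\tau'(x)^*(E_\tau(x)-y)=0$. It shows that $\pi$ is smooth and that each derivative of positive order is bounded by a constant. Define

$$Y_\tau(y)=\chi\big(\|y-E_\tau(\pi_\tau y)\|^2/\eta^2\big)\,(\partial_\tau E_\tau)(\pi_\tau y),$$

and $Y_\tau(y)=0$ at distance $\eta$ or more from the image of $E_\tau$. This field is tame and satisfies $Y_\tau\circ E_\tau=\partial_\tau E_\tau$. The first two assertions follow. If $E=\bar E$, then $E_{1-\tau}=E_\tau$, which gives the third. ∎

**LEMMA 3.** For each block $I$ of level $j$, let $Y^I$ be a tame field on $X_I$ vanishing at 0. Let $\rho_I(x)$ be the norm of the part of $x$ beyond $I$. Then the *assembled field*

$$\hat Y(x)=\sum_I e^{-\rho_I(x)^2}\,Y^I(P_Ix)$$

is tame.

**PROOF.** By telescoping,

$$\sum_I e^{-\rho_I^2}\langle P_Ix\rangle^2\le2\sum_I e^{-\rho_I^2}\big(1-e^{-\|P_Ix\|^2}\big)\le2 .$$

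Each derivative of $e^{-\rho_I^2}$ is bounded by $Ce^{-\rho_I^2/2}$. Differentiate the $I$-th term in unit directions by Leibniz's rule. A term in which no space derivative falls on $Y^I$ is at most $Ce^{-\rho_I^2/2}\langle P_Ix\rangle$. A term in which the direction $d$ falls on $Y^I$ is at most $C\|P_Id\|$. In both cases the sum of squares over $I$ is bounded. ∎

Call a tame field $Z$ on $X$ *admissible at level $j$* if $Z(0)=0$, $\Pi_3Z=0$, and, for each block $I$ of that level, $P_IZ$ does not depend on the sites before $I$. Such a field is also admissible at higher levels. Its flow $\Psi$ preserves $V_{\max I}$, and

$$P_I\Psi(x)=\Psi_I(P_Ix)\quad\text{for }x\in V_{\max I}, \tag{3}$$

where $\Psi_I$ is the flow of $P_IZ|_{X_I}$. These last two facts do not use $\Pi_3Z=0$.

Two diffeomorphisms of $X$ are *linked* if they are the ends of a family $\Phi_s$, $0\le s\le1$, of slow diffeomorphisms with $\Phi_s-\mathrm{id}$ tame in $(s,x)$ and $\|(\Phi_s')^{-1}\|\le C$. After reparametrization the family is constant near its ends.

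**LEMMA 4.** Let $\Psi,\bar\Psi$ be the flows of fields $Z,\bar Z$ admissible at level $j$. Suppose that for each block $I$ of that level, $\Psi_I|_{K_I}$ is joined to $\bar\Psi_I|_{K_I}$ by a tame family of slow tame embeddings $E_{I,s}$ with $\Pi_3(E_{I,s}-\mathrm{id})=0$. Then $\Psi$ and $\bar\Psi$ are linked.

**PROOF.** Let $\Psi^s$ be the flow of $(1-s)Z+s\bar Z$. In each block apply Lemma 2 with $E=\Psi^s_I|_{K_I}$, $\bar E=E_{I,s}$ and $W$ of color 3. Assemble the resulting fields, and let $\Theta^s$ be the flow of the assembled field. Put $\Phi_s=\Theta^s\circ\Psi^s$.

For $s=0$ and $s=1$ the assembled field satisfies $\hat Y_{1-\tau}=-\hat Y_\tau$. Its trajectories retrace themselves, so $\Theta^s=\mathrm{id}$. Thus the family has the required ends, and Lemma 3 gives the required bounds.

Let $x\in V_k$ with $k\in I$. Then $\Phi_s(x)\in V_{\max I}$. If $k<\max I$, then $P_Ix\in K_I$, and (3) gives $P_I\Phi_s(x)=E_{I,s}(P_Ix)\in V_{k+1}$. Hence $\Phi_s$ is slow. ∎

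For each block $I$ of level $j$, apply Lemma 2 with $E=\mathrm{id}$, $\bar E=\mathrm{id}+\Gamma_I^a$ and $W$ of color 2. The assembled field is admissible at level $j$. Call its flow $\Psi^{j,a}$. Since $K_I=0$ at level 0, we have $\Psi^{0,a}=\mathrm{id}$. The next lemma is the doubling step.

**LEMMA 5.** For $j<J$, the maps $\Psi^{j,a}$ and $\Psi^{j+1,1-a}$ are linked.

**PROOF.** Let $I$ be a block of level $j+1$, with first half $A$ and second half $B$. Write $x\in K_I$ as $(u,w,v)$, where $u\in K_A$, $w\in X_{\max A}$ and $v\in K_B$. By (3), the restriction of $\Psi^{j,a}_I$ to $K_I$ has the form

$$E^0(x)=x+\Gamma_A^a(u)+\Gamma_B^a(v)+r(x),$$

where $r$ is tame, takes values in $X_A$, and vanishes when $w=v=0$. Being the restriction of a tame flow, $E^0$ is a tame embedding.

Let $\beta(x)$ be the pair $(\gamma(w),r(x))$, placed isometrically in color 2 of the first site of $B$. Both $r$ and $\beta$ vanish on $K_A$ and take values in $V_{\max A+1}$, so they are slow. Put

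$$
\begin{aligned}
E^1(x)&=E^0(x)+\beta(x),\\
E^2(x)&=x+\Gamma_A^a(u)+\Gamma_B^a(v)+\beta(x)+\Gamma_I^{1-a}(x),\\
E^3(x)&=x+\Gamma_I^{1-a}(x).
\end{aligned}
$$

Every map $E$ on the polygonal path $E^0E^1E^2E^3$ is slow and has $\Pi_3(E-\mathrm{id})=0$. We verify (1). Put $\epsilon=\|\Delta E\|$; we may assume $\epsilon<1$.

*First side.* Here $E=E^0+\sigma\beta$ with $0\le\sigma\le1$. Color $a$ in $B$ gives $\|\Delta v\|\le\epsilon$, by (2). Color 2 in $B$ then gives $\sigma\|\Delta\beta\|\le2\epsilon$. Hence $\|\Delta E^0\|\le3\epsilon$, and $\|\Delta x\|\le C\epsilon$.

*Second side.* The same two components give $\|\Delta v\|\le\epsilon$ and $\|\Delta\beta\|\le2\epsilon$. Therefore $\|\Delta r\|\le2\epsilon$ and, by Lemma 1a), $\|\Delta w\|\le\epsilon$. Color $a$ in $A$ now gives

$$\langle\Delta u\rangle\le\epsilon+\|\Delta w\|+\|\Delta r\|\le4\epsilon .$$

So $\langle\Delta x\rangle\le6\epsilon$.

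*Third side.* Color $1-a$ gives $\langle\Delta x\rangle\le\epsilon$, by (2).

Traverse the path smoothly, pausing at its corners, and apply Lemma 4 at level $j+1$. ∎

Fix a unit vector $e\in X_1$ of color 2.

**LEMMA 6.** There is a smooth slow diffeomorphism $h$ of $X$, equal to the identity near 0, such that

$$\|h'\|,\ \|(h')^{-1}\|,\ \|h''\|\le C,\qquad |[h(x),e]|\le CJ\quad\text{for all }x\in V_{n-1}.$$

**PROOF.** At level $J$ there is one block $I$, and $K_I=V_{n-1}$. Write $\Gamma^a=\Gamma_I^a$, and write $f^{(\rho)}(x)=\rho f(x/\rho)$ for a dilation of a map $f$. We need two more links.

First, $\Psi^{J,a}$ is linked to $(\Psi^{J,1-a})^{(2)}$. Start from $\mathrm{id}+\Gamma^a$, gradually add $(\Gamma^{1-a})^{(2)}$, and then gradually remove $\Gamma^a$. By (2), color $a$ verifies (1) in the first stage and color $1-a$ verifies it in the second. So Lemma 4 applies.

Second, put

$$E^*(x)=x+\Gamma^a(x)-\chi(\|x\|^2)[x,e]e .$$

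Color $a$ shows that the segment from $\mathrm{id}+\Gamma^a$ to $E^*$ consists of slow tame embeddings. Let $\Psi^*$ be the flow given by Lemma 2 for the pair $\mathrm{id},E^*$, with $W$ of color 2. By Lemma 4, $\Psi^{J,a}$ is linked to $\Psi^*$. Moreover $[\Psi^*(x),e]=0$ for $x\in V_{n-1}$ with $\|x\|\le1/2$.

Now concatenate the following families, with matching colors:

1. the $J$ links of Lemma 5, each in unit time;
2. the first link above, dilated by $\rho=1,2,4,\dots,J/2$ and run in time $\rho$;
3. the second link, dilated by $J$ and run in time $J$.

Dilating space and time together by $\rho\ge1$ does not increase first or second derivatives. We obtain slow diffeomorphisms $\Phi_t$, $0\le t\le3J$, running from the identity to $(\Psi^*)^{(J)}$. Their first and second derivatives in $(t,x)$, and the inverses of their Jacobians in $x$, are bounded by $C$.

Put $t(x)=3J\chi(\|x\|^2/(MJ)^2)$ and $g(x)=\Phi_{t(x)}(x)$. Since $\|\nabla t\|\le C/M$, a large absolute constant $M$ makes $g'$, $(g')^{-1}$ and $g''$ bounded. By Remark 1, $g$ is a bi-Lipschitz diffeomorphism. It is slow and is the identity for $\|x\|\ge MJ$. It also satisfies $[g(x),e]=0$ for $x\in V_{n-1}$ with $\|x\|\le J/2$.

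Finally we exchange inside and outside. Let $\iota(x)=J^2x/\|x\|^2$ and $h=\iota\circ g\circ\iota$, with $h(0)=0$. Then $h$ is slow and is the identity for $\|x\|\le J/M$.

The operator $\iota'(x)$ is $J^2/\|x\|^2$ times a reflection, and $\|\iota''(x)\|\le CJ^2/\|x\|^3$. With $z=\iota(x)$, the operator $h'(x)$ therefore equals $(\|z\|/\|g(z)\|)^2g'(z)$ up to two reflections. Since $c\|z\|\le\|g(z)\|\le C\|z\|$, both $h'$ and its inverse are bounded. The chain rule also gives

$$\|h''(x)\|\le C\big(\|x\|^{-1}+J^2\|x\|^{-2}\big),$$

which is bounded for $\|x\|\ge J/M$.

Let $x\in V_{n-1}$. If $\|x\|\ge2J$, then $[h(x),e]=0$. Otherwise $\|h(x)\|\le CJ$. ∎

The map $h$ withstands a Jacobian evaluated at the origin. To withstand Jacobians evaluated anywhere, we connect several copies of it by the following map.

**LEMMA 7.** Let $p\ge1$ be an integer, $0<\delta\le1/6$ and $R=(8p)^{1/(2\delta)}$. There is a smooth map $T$ of $\mathbb R^{p+1}$, equal to the identity near 0, with these properties.

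a) The singular values of $T'$ lie in $[1-4\delta,1+4\delta]$, and $\|T''\|$ is bounded by an absolute constant.

b) Suppose $\xi$ vanishes beyond coordinate $k$. Then $T\xi$ vanishes beyond coordinate $k+1$, and $T'(\xi)-\mathrm{id}$ is supported on the first $k+1$ rows and columns. If also $|\xi_k|\le1$, then $T\xi$ vanishes beyond coordinate $k$.

c) The solution of $T\xi=(R,0,\dots,0)$ has $\xi_{p+1}\ge R/2$.

**PROOF.** Choose a smooth $\psi$ with $0\le\psi'\le1$, $\psi(t)=0$ for $t\le0$, and $\psi(t)=t-1$ for $t\ge2$. Put $\rho_k=\|\xi_{\ge k}\|$, and for $k\le p$ put

$$s_k=\delta\psi(\ln\rho_k),\qquad \kappa_k=\operatorname{sech}s_k,\qquad \sigma_k=\tanh s_k .$$

Starting from $z_{p+1}=\xi_{p+1}$, perform the rotations

$$z_k=\kappa_k\xi_k+\sigma_kz_{k+1},\qquad y_{k+1}=-\sigma_k\xi_k+\kappa_kz_{k+1},\qquad k=p,\dots,1 .$$

Set $y_1=z_1$ and $T\xi=y$. Thus $T\xi=U\xi$, where $U=U(s_1,\dots,s_p)$ is orthogonal.

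The derivative of $(z_k,y_{k+1})$ in $s_k$ is $(\kappa_ky_{k+1},\,-\sigma_ky_{k+1}-\xi_k)$. So, to first order, a change $\epsilon_k$ in $s_k$ acts like adding $\epsilon_ky_{k+1}$ to the input $\xi_k$ and $-\epsilon_k\xi_k$ to the output $y_{k+1}$. With $\mathcal E=\operatorname{diag}(\epsilon_1,\dots,\epsilon_p,0)$ and $(\Sigma y)_k=y_{k+1}$, this says

$$dU=U\mathcal E\Sigma U-\Sigma^*\mathcal E,\qquad T'(\xi)d=Ud+U\mathcal E\Sigma y-\Sigma^*\mathcal E\xi . \tag{4}$$

Here $\epsilon_k$ is the derivative of $s_k$ in the direction $d$. It vanishes if $\rho_k\le1$, and otherwise $|\epsilon_k|\le\delta|[\xi_{\ge k},d]|/\rho_k^2$.

Let $w_k=\xi_k^2$ or $w_k=y_{k+1}^2$. In either case $\sum_{l\ge k}w_l\le\rho_k^2$. Hence every nonnegative nonincreasing $\Lambda$ satisfies

$$\sum_kw_k\Lambda(\rho_k^2)\le\int_0^\infty\Lambda . \tag{5}$$

Let $f$ equal $|d_l/\xi_l|$ on each nonempty interval $(\rho_{l+1}^2,\rho_l^2)$, with $\rho_{p+2}=0$, and vanish elsewhere. Then $\|f\|_2\le\|d\|$. Let $\bar f(t)$ be the mean over $(0,t)$ of the decreasing rearrangement of $f$. We have $|\epsilon_k|\le\delta\bar f(\rho_k^2)$, and Hardy's inequality gives $\|\bar f\|_2\le2\|d\|$. By (5), both $\|\mathcal E\xi\|$ and $\|\mathcal E\Sigma y\|$ are at most $2\delta\|d\|$. Thus $\|T'-U\|\le4\delta$.

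Now take $\|d\|=1$ and differentiate (4) in a second unit direction. The quantities $\mathcal E$, $\mathcal E\Sigma y$, $dU$ and $dy$ are bounded. The derivative of $\epsilon_k$ is at most $C\min(1,\rho_k^{-2})$, so (5) with $\Lambda(t)=\min(1,t^{-2})$ bounds the remaining terms. This proves a).

Part b) follows from the recursion and (4), because $s_l=\epsilon_l=0$ whenever $\rho_l\le1$.

In c) we have $z_k=\rho_k\le R$ and $\rho_k^2-\rho_{k+1}^2=\kappa_k^2\rho_k^2$. Since $\kappa_k^2\le4e^{-2s_k}\le6\rho_k^{-2\delta}$, we get

$$\xi_{p+1}^2\ge R^2-6pR^{2-2\delta}=R^2/4 .$$

Also $\xi_{p+1}=z_{p+1}\ge0$. ∎

**THEOREM 1.** There are absolute constants $Q_1$ and $C$ with the following property. Let $m\ge1$, $Q\ge Q_1$ and $S\ge Cm^3$, and let $\dim H$ be infinite or sufficiently large in terms of $S$. Then

$$N_m(S,Q)>m\,2^{S/(Cm^3)} .$$

In fact, for each algorithm using at most $m$ Jacobians and this many values, there is a map in the class with $D(x_0)=\mathrm{id}$ on which the output satisfies $\|F(x)\|\ge\|F(x_0)\|/6$.

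**PROOF.** Take $x_0=0$, $p=2m$ and $\delta=1/6$, so that $R=(16m)^3$. Let $b=CJ\ge1$ be the bound on $[h(x),e]$ in Lemma 6. Let $\mathcal X$ be the sum of $p+1$ copies of $X$, and let $e_1,\dots,e_{p+1}$ be the copies of $e$. Let $\tilde T$ act as $bT(\cdot/b)$ on the span of these vectors and as the identity on its complement. Define

$$G=\tilde T\circ(h\times\dots\times h)-bRe_1 .$$

Then $G'(0)=\mathrm{id}$, and $G\in C^1(\mu_0,\lambda_0,L_0)$ for absolute constants with $\mu_0\le1\le\lambda_0$. Put $Q_1=\lambda_0/\mu_0$. The smoothness of $G$ is $C_1Jm^3$ for an absolute constant $C_1$, and we may take $C_1\ge2$.

List the sites of all the copies in order, and let $W_l$ be the sum of the first $l$. Lemmas 6 and 7b) give two facts.

(i) If $x\in W_l$, then $G(x)\in W_{l+1}$. Indeed $h$ is slow. Until the last site of copy $k$ is reached, the $e_k$-coordinate passed to $\tilde T$ has size at most $b$, so $e_{k+1}$ does not appear.

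(ii) If $x\in W_{kn}$, then $G'(x)-\mathrm{id}$ has range in $W_{kn+1}$ and vanishes on $W_{kn+1}^\perp$. Here we use $h'(0)=\mathrm{id}$.

For a linear isometry $O:\mathcal X\to H$ put

$$F(z)=z+O\big(G(O^*z)-O^*z\big).$$

This map has the same constants as $G$. We construct $O$ while the algorithm runs. At each moment $O$ is defined on some $W_l$, starting with $l=0$. The images of new sites are always chosen orthogonal to all points named so far. Thus, when a point $z$ is named, $O^*z$ lies in $W_l$ and is already determined.

To answer a request for a value, extend $O$ to $W_{l+1}$. To answer a request for a Jacobian, extend it to $W_{n\lceil l/n\rceil+1}$, which raises $l$ by at most $n$. By (i) and (ii), later extensions do not change these answers.

After at most $mn$ values and $m$ Jacobians we have $l\le2mn=pn$. Complete $O$ orthogonally to the queries and to the output $z$. There is room if $\dim H\ge\dim\mathcal X+mn+m+1$.

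The component of $O^*z$ in the last copy of $X$ is zero, and so is its image under $h$. Since $T^{-1}$ is 3-Lipschitz, Lemma 7c) gives

$$\|F(z)\|\ge bR/6=\|F(0)\|/6 .$$

As $C_1\ge2$, the point $z$ is not an approximate root. Finally, let $J$ be the largest power of two with $C_1Jm^3\le S$, and take $C=2C_1$. ∎

**REMARK 2.** By (i), $G'(x)W_l\subset W_{l+1}$ for $x\in W_l$. So the theorem remains true if exact products $D(x)d$ are also allowed, each counted as one value. The theorem also shows that, for $Q\ge Q_1$, a dimension-free algorithm using polynomially many values needs $\Omega((S/\log S)^{1/3})$ Jacobians.

We turn to the upper bounds and normalize $\mu=L=1$. The tool is Schulz's (1933) iteration for an inverse, as used by Ulm (1967) and Moser (1973). We apply it recursively to difference quotients, so that no new matrix is formed.

The *quotient* with center $x$ and radius $r$ is the map

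$$\mathcal A(u)=\frac{\|u\|}{r}\Big(F\big(x+ru/\|u\|\big)-F(x)\Big),\qquad \mathcal A(0)=0 .$$

Once $F(x)$ is known, evaluating it costs one value. Remark 1 and Taylor's theorem give

$$\|\mathcal A(u)\|\ge\|u\|,\qquad \|\mathcal A(u)-D(x)u\|\le r\|u\|/2 . \tag{6}$$

A procedure $\mathcal B$ is an *$\epsilon$-solver* for $\mathcal A$ if $\|\mathcal A(\mathcal By)-y\|\le\epsilon\|y\|$ for all $y$. Then $\|\mathcal By\|\le(1+\epsilon)\|y\|$. For $r\le1/4$, the operator $D(x)^{-1}$ is a $\frac18$-solver.

**LEMMA 8.** Let $\mathcal B$ be a $\frac18$-solver for $\mathcal A$. Let $\tilde{\mathcal A}$ be a quotient such that, for all $u$ and $v$,

$$\|\tilde{\mathcal A}(u)-\mathcal A(u)\|\le\frac{\|u\|}9,\qquad \|\tilde{\mathcal A}(u+v)-\tilde{\mathcal A}(u)-\tilde{\mathcal A}(v)\|\le\frac{\|u\|+\|v\|}{25}.$$

Then $\mathcal B$ is a $\frac14$-solver for $\tilde{\mathcal A}$, and the *update*

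$$\tilde{\mathcal B}y=\mathcal By+\mathcal B\big(y-\tilde{\mathcal A}(\mathcal By)\big)$$

is a $\frac18$-solver for $\tilde{\mathcal A}$.

**PROOF.** The first assertion holds because $\frac18+\frac19\cdot\frac98=\frac14$. Put $u=\mathcal By$ and $v=\mathcal B(y-\tilde{\mathcal A}(u))$. Then $\|\tilde{\mathcal A}(u)+\tilde{\mathcal A}(v)-y\|\le\|y\|/16$ and $\|u\|+\|v\|\le\frac{45}{32}\|y\|$. The failure of additivity therefore contributes at most another $\|y\|/16$. ∎

An update changes the cost of a solver from $N$ values to $2N+1$. After $i$ updates of an inverse Jacobian, the cost is $2^i-1$.

**ALGORITHM FEW1.** Use quotients of radius $1/100$ centered at the iterates. While $\|F(x)\|>1/4$, replace $x$ by $x+\mathcal By$, where $y=-F(x)/(12\|F(x)\|)$. At the start, and after every $\lceil16S/m\rceil$ steps, set $\mathcal B=D(x)^{-1}$. After each of the other steps, update $\mathcal B$.

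**THEOREM 2.** For every $Q$ and every dimension, $N_m(S,Q)\le m\,2^{\lceil16S/m\rceil}$.

**PROOF.** A step $u=\mathcal By$ has length at most $3/32$. By (6), successive quotients differ on a vector $v$ by at most $(\frac3{32}+\frac1{100})\|v\|\le\|v\|/9$. Again by (6), each quotient satisfies the additivity hypothesis of Lemma 8. So $\mathcal B$ remains a $\frac18$-solver. Moreover,

$$\|F(x+u)-F(x)-y\|\le\frac{\|u\|^2}2+\frac{\|u\|}{200}+\frac1{96}<\frac1{48}.$$

Each step thus lowers the residual by at least $1/16$, and $m$ runs of $l=\lceil16S/m\rceil$ steps suffice. Counting the new residuals, a run costs $1+2+\dots+2^{l-1}=2^l-1$ values. One more is needed for $F(x_0)$. ∎

When $Q$ is near 1, quotients of large radius are also nearly additive. The next estimate is of the kind introduced by John (1968) for quasi-isometries. Put $\theta=Q^2-1$.

**LEMMA 9.** Suppose $\sum a_i=0$, $\sum a_ix_i=0$, and the points $x_i$ lie within distance $\rho$ of a point $x$. Then

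$$\Big\|\sum a_iF(x_i)\Big\|\le\theta\rho\sum|a_i| .$$

**PROOF.** Let $w=\sum a_iF(x_i)\ne0$. Put $y^\pm=F(x)\pm\rho w/\|w\|$ and $z^\pm=F^{-1}(y^\pm)$. Then $\|x_i-z^\pm\|\le2\rho$, so

$$0\le\|F(x_i)-y^\pm\|^2-\|x_i-z^\pm\|^2\le4\theta\rho^2 .$$

Expanding the squares gives

$$\sum a_i\big(\|F(x_i)-y^-\|^2-\|F(x_i)-y^+\|^2\big)=4\rho\|w\| .$$

The same sum formed with $x_i$ and $z^\pm$ is zero. Subtracting the two sums proves the lemma. ∎

**ALGORITHM FEW2.** Assume $Q\le1.004$. Put $k=\lceil\log_24S\rceil$ and $r_i=2^{-i}S$. Start with $\mathcal B=D(x_0)^{-1}$ and pass through the quotients with centers and radii

$$(x_0,r_k),\ (x_0,r_{k-1}),\ \dots,\ (x_0,r_0),\ (x_1,r_1),\ \dots,\ (x_{k-1},r_{k-1}).$$

Update $\mathcal B$ after every $q=\lfloor1/(108\theta)\rfloor$ moves, and never if $\theta=0$. At $(x_i,r_i)$ set $x_{i+1}=x_i+\mathcal B(-F(x_i))$. Output $x_k$.

**THEOREM 3.** For $1\le Q\le1.004$ and every dimension,

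$$N_1(S,Q)\le1+\lceil\log_24S\rceil\,(8S)^{900(Q-1)} .$$

**PROOF.** We have $\theta<1/108$, so $q\ge1$. Since $r_k\le1/4$, the initial $\mathcal B$ is a $\frac18$-solver. By Lemma 9, the failure of additivity of any quotient is at most $2\theta(\|u\|+\|v\|)$, which meets the second hypothesis of Lemma 8.

We show by induction along the list that $\mathcal B$ is a $\frac18$-solver for the quotient at which it was last set, that it is a $\frac14$-solver for the current quotient, and that $\|F(x_i)\|\le r_i$.

As long as this holds, $\|x_{i+1}-x_i\|\le9r_i/8$. Two consecutive quotients have radii $r$ and $r/2$ in some order. Their difference on a vector $u$ involves four points in a ball of radius $2r$, with $\sum|a_i|=6\|u\|/r$. By Lemma 9 it is at most $12\theta\|u\|$. Over $q$ moves the difference is at most $\|u\|/9$, so Lemma 8 maintains both solver properties.

For $u=x_{i+1}-x_i$, Lemma 9 applied to three collinear points gives $\|F(x_i+u)-F(x_i)-\mathcal A(u)\|\le3\theta r_i$. Therefore

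$$\|F(x_{i+1})\|\le r_i/4+3\theta r_i\le r_{i+1}.$$

This completes the induction, and $\|F(x_k)\|\le1/4$.

There are at most $2k/q\le432\theta k$ updates. Hence the number of values is at most $1+k2^{432\theta k}$. Now use $2^k\le8S$ and $432\theta\le900(Q-1)$. ∎

**REMARK 3.** The order $Q-1$ of this exponent is correct. For $1<Q\le1.004$, take $\delta=(Q-1)/(4Q+4)$ and $G=T-(R,0,\dots,0)$. By Lemma 7, this map has condition number at most $Q$ and smoothness at most $CR$, and each query uncovers at most one new coordinate. The argument of Theorem 1 gives $N_1\ge p=R^{2\delta}/8$. So $N_1(S,Q)\ge cS^{(Q-1)/5}$ for large $S$ and sufficiently large dimension.

**Comparing the algorithms.** The first three rows below are Goldstein's estimates.

| Method | Derivative information | Cost | Restriction |
|---|---|---|---|
| SGN | an inversion at each step | $O(S\ln\ln 8Q)$ steps | none |
| GRAD2 | a transposed product at each step | $O((S+Q^2)\ln4S)$ steps | none |
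| GRAD1 | none | $O(Q\ln 4SQ)$ values | symmetric positive definite |
| FEW1 | $m$ Jacobians | $m2^{\lceil16S/m\rceil}$ values | none |
| FEW2 | one Jacobian | $O(S^{900(Q-1)}\ln4S)$ values | $Q\le1.004$ |

For $Q\le1.001$ and large $S$, the bound for FEW2 is smaller than the estimate for SGN, although FEW2 inverts only once. For $Q\ge Q_1$ and fixed $m$, Theorems 1 and 2 give $\log N_m=\Theta(S)$ in large dimension, so FEW1 is optimal up to a constant factor in the exponent. At the same $Q$ the cost of GRAD2 is nearly linear in $S$. By Remark 2, this exponential advantage comes from its use of the transpose.

We have not computed $Q_1$, and we do not determine the growth of $N_1$ for $1.004<Q<Q_1$. The dependence on $m$ in the exponent is settled only between $S/m^3$ and $S/m$. Theorem 1 concerns deterministic algorithms, and its proof needs an extremely large dimension.

## Bibliography

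Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford (2020) Lower bounds for finding stationary points I. Math. Programming 184, 71–120.

M. Dereziński, E.N. Epperly and R.A. Meyer (2026) The matrix-vector complexity of Ax = b. arXiv:2602.04842.

A.A. Goldstein (1989) How good are global Newton methods? Part 1. Report NPS-53-89-010, Naval Postgraduate School.

M.W. Hirsch (1976) Differential Topology, Chapter 8. Springer.

U. Jang and E.K. Ryu (2026) Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.

F. John (1968) On quasi-isometric mappings, I. Comm. Pure Appl. Math. 21, 77–110.

V.L. Klee (1955) Some topological properties of convex sets. Trans. Amer. Math. Soc. 78, 30–45.

H.T. Kung (1976) The complexity of obtaining starting points for solving operator equations by Newton's method. In Analytic Computational Complexity, ed. J.F. Traub. Academic Press.

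J. Moser (1973) Stable and Random Motions in Dynamical Systems. Princeton University Press.

N.M. Nachtigal, S.C. Reddy and L.N. Trefethen (1992) How fast are nonsymmetric matrix iterations? SIAM J. Matrix Anal. Appl. 13, 778–795.

A.S. Nemirovsky and D.B. Yudin (1983) Problem Complexity and Method Efficiency in Optimization. Wiley.

Yu. Nesterov (2007) Modified Gauss–Newton scheme with worst case guarantees for global performance. Optim. Methods Softw. 22, 469–483.

R. Plastock (1974) Homeomorphisms between Banach spaces. Trans. Amer. Math. Soc. 200, 169–183.

I.J. Schoenberg (1938) Metric spaces and positive definite functions. Trans. Amer. Math. Soc. 44, 522–536.

G. Schulz (1933) Iterative Berechnung der reziproken Matrix. Z. Angew. Math. Mech. 13, 57–59.

S. Smale (1986) Algorithms for solving equations. Proc. International Congress of Mathematicians, Vol. 1, 172–195.

S. Ulm (1967) On iterative methods with successive approximation of the inverse operator (Russian). Izv. Akad. Nauk Est. SSR 16, 403–411.

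N. Yudin and A. Gasnikov (2026) Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.
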